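# The Price of Normalization in Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai, Ahn and Sra (NeurIPS 2023) attribute two benefits to gradient normalization in Sharpness-Aware Minimization (SAM): stability whenever gradient descent converges, and continued drift along minima. We show that on smooth non-convex losses the drift can destroy the stability. Let the perturbation radius be an arbitrary function $r(s)$ of the gradient norm $s$, and consider coercive $\beta$-smooth losses whose only stationary point is the minimizer. The method is stable on this class if and only if $r(s)\le s/\beta$ for every $s$. One violation gives a loss on $\mathbb R^3$ on which the loss of the iterates tends to infinity, however small the learning rate. For SAM the rate of growth is the largest possible up to an absolute constant, and a second construction, on $\mathbb R^2$, gives divergence from almost every initialization. Under the $\mu$-Polyak–Łojasiewicz condition, the worst-case bias of SAM with radius $\rho$ is $\Theta(\beta^2\rho^2/\mu)$ at every learning rate up to $1/\beta$. The threshold $\rho=1/\beta$ in the trapping theorem for un-normalized SAM is exactly sharp.

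## 1 Introduction

Sharpness-Aware Minimization (Foret et al., 2021) differs from gradient descent (GD) in where it evaluates the gradient. For a loss $\mathcal L$, learning rates $\eta_t>0$ and a *radius rule* $r:(0,\infty)\to[0,\infty)$, consider

$$
w_{t+1}=w_t-\eta_t\nabla\mathcal L(\tilde w_t),\qquad 
\tilde w_t=w_t+r(s_t)\frac{\nabla \mathcal L(w_t)}{s_t},\qquad s_t=\|\nabla\mathcal L(w_t)\|, \tag{1}
$$

with $\tilde w_t=w_t$ if $s_t=0$. SAM is the rule $r(s)=\rho$, un-normalized SAM (USAM) is $r(s)=\rho s$, and GD is $r=0$.

Dai, Ahn and Sra (2023) compare the first two rules. Their Theorem 1 shows that SAM does not diverge on $\alpha$-strongly convex, $\beta$-smooth losses. For $\eta\le1/\beta$ its loss gap is at most a decaying term plus a bias $O(\eta\beta^3\rho^2/\alpha)$. With further evidence from scalar factorization and neural networks, they argue that normalization lets SAM inherit stability from GD. Their Theorem 6 says that USAM with $\eta,\rho<1/\beta$ travels only a bounded distance on Polyak–Łojasiewicz (PL) losses, in contrast with the drift of SAM. This leads to our question:

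> ***Beyond convexity, can any radius rule both keep drifting and inherit the stability of GD?***

We work in a class on which GD cannot fail. Call a loss **$\beta$-benign** if it is $\beta$-smooth (its gradient is $\beta$-Lipschitz), tends to infinity at infinity, and has exactly one stationary point. On such a loss, GD with any constant $\eta<2/\beta$ converges to the minimizer from every initialization. We write $\mathcal L^\star=\min\mathcal L$ and $H_t=\sum_{j<t}\eta_j$.

### 1.1 Motivating Example and Our Contributions

Write $w=(x,y)\in\mathbb C\times\mathbb R$ and consider the tilted helical valley $\frac12|x-e^{iy}|^2+\gamma y$, where $\gamma>0$. Its derivative along the screw field $K(w)=(ix,1)$ equals $\gamma$ everywhere. This remains true after adding any function of $|x|$.

Suppose the iterate moves steadily along the screw, so that $-\nabla\mathcal L(\tilde w)=vK(w)$. Taking the inner product with $K(\tilde w)$ gives

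$$
v=-\frac{\gamma}{1+\langle x,\tilde x\rangle}.
$$

For GD we have $\tilde x=x$, so the motion is downhill. If the ascent step crosses the axis far enough that $\langle x,\tilde x\rangle<-1$, the motion is uphill. This calculation assumes that the steady motion exists. Our proofs construct an invariant region in which the climbing does occur, using no more curvature than is necessary.

**Overview of our contributions.**

1. In Section 2.1 we characterize the stable radius rules exactly, with no regularity assumption on $r$ (Theorem 1). SAM is never among them. Its loss can grow like $\beta^2\rho^2H_t$, matching the known upper bound, even with errors in the gradients (Corollary 2).
2. In Section 2.2 we show, for every $\rho>0$ and $\eta<2/\beta$, that SAM can diverge from almost every initialization (Theorem 3). This happens in dimension two, the smallest possible.
3. In Section 3 we turn to PL losses. Stable rules get trapped (Proposition 4), the bias of SAM does not vanish with $\eta$ (Theorem 5), and USAM can diverge at every learning rate once $\rho>1/\beta$ (Theorem 6).

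**Practical importance of our results.** The instability of USAM on quadratics disappears when the learning rate is reduced. The instability found here does not. A guarantee for normalized SAM therefore needs more than smoothness and the absence of bad stationary points. Within the family (1), the only general safeguard is to cap the radius at $\|\nabla\mathcal L\|/\beta$.

### 1.2 Related Work

**Upper bounds.** For $\eta_t\le1/\beta$, smoothness gives

$$
\begin{aligned}
\mathcal L(w_{t+1})&\le\mathcal L(w_t)-\frac{\eta_t}2\Big(s_t^2-\|\nabla\mathcal L(\tilde w_t)-\nabla\mathcal L(w_t)\|^2\Big)\\
&\le\mathcal L(w_t)-\frac{\eta_t}2\big(s_t^2-\beta^2r(s_t)^2\big).
\end{aligned}\tag{2}
$$

Estimates of this kind underlie the non-convex analyses of Andriushchenko and Flammarion (2022), Si and Yun (2023), Khanh et al. (2024), and Oikonomou and Loizou (2025). The form (2) is Lemma 1 of Adly and Le (2026), who use it to analyze a radius clipped at $qs/\beta$ with $q<1$. Our upper bounds in general dimension are routine consequences of (2). The lower bounds are our contribution.

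**Non-convergence of SAM.** The closest earlier results show that deterministic SAM can stall or oscillate. Si and Yun (2023) give a sinusoidal loss on which it converges to non-stationary points. They also give stochastic counterexamples. Park et al. (2025) study points whose perturbed point is stationary, under the name *hallucinated minimizers*. Our helical construction keeps the iterate near a curve of such points and shows that tilting the loss moves it uphill.

Adly and Le (2026) attain the stationarity floor $\beta\rho$ on a quadratic with $\eta=1/\beta$. They also observe that USAM diverges there if $\rho>1/\beta$. Both effects shrink or disappear as $\eta$ decreases. We know of no earlier example in which deterministic SAM sends a smooth loss to infinity at a learning rate for which GD converges globally.

**Oscillation and drift.** Bartlett et al. (2023) and Wen et al. (2023) describe the two-cycle of SAM across a valley and the resulting drift toward lower sharpness. Our planar construction uses this two-cycle to drive a ratchet, an idea familiar from physics (Reimann, 2002). Helical valleys have served as test problems since Fletcher and Powell (1963).

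## 2 Price of Normalization for Stability

### 2.1 Smooth Losses: An Exact Threshold

**Theorem 1 (Stable Radius Rules).** *Fix $\beta>0$ and any function $r:(0,\infty)\to[0,\infty)$.*

1. ***Stability.*** *Suppose $r(s)\le s/\beta$ for all $s$. Then on every $\beta$-benign loss, for all $\eta_t\le1/\beta$ and all $w_0$, the loss is non-increasing and the iterates are bounded.*
2. ***Divergence.*** *Suppose $\Lambda:=\beta r(s)/s>1$ for some $s$. Then there are a $C^\infty$, $\beta$-benign loss on $\mathbb R^3$ and a non-empty open set $U$ with the following property. For every $w_0\in U$, every sequence $\eta_t\in(0,2/\beta]$ and every $t$,*
$$
\|\nabla\mathcal L(w_t)\|=s,\qquad \mathcal L(w_t)\ge\mathcal L(w_0)+c\,s^2H_t-Cs^2/\beta .
$$
*The constants $c,C>0$ depend only on $\Lambda$.*

Part 1 follows from (2). Part 2 covers SAM with any $\rho>0$, every partial normalization $r(s)=\rho s^{1-a}$ with $0<a\le1$, and the regularized rule $r(s)=\rho s/(s+\epsilon)$ whenever $\epsilon<\beta\rho$. It also shows that the clipping constant $q$ of Adly and Le cannot exceed $1$.

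*Proof Sketch.* We place a shallow helical valley on the flat top of a rotationally symmetric hill. The iterate lies on the hillside, where the gradient norm is exactly $s$. Its ascent step crosses the axis and lands in the valley. Along that step the slope must fall from $s$ to almost zero over a distance $r(s)$, which requires curvature about $s/r(s)$. This is below $\beta$ precisely when $\Lambda>1$. The valley can be made tiny compared with the hill, so it costs nothing in this comparison. The full proof is in Appendix A. ∎

**Corollary 2 (Optimal Rate of Divergence).** *There are absolute constants $c,C>0$ such that, for all $\beta,\rho>0$, some $\beta$-benign loss and some non-empty open set of initializations satisfy the following. For all $\eta_t\in(0,2/\beta]$, SAM obeys*

$$
\mathcal L(w_t)-\mathcal L(w_0)\ge c\beta^2\rho^2H_t-C\beta\rho^2 .
$$

*This remains true if each gradient evaluation has an arbitrary error of norm at most $c\beta\rho$.*

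By (2), the left side never exceeds $\frac12\beta^2\rho^2H_t$ when gradients are exact and $\eta_t\le1/\beta$. The rate is therefore optimal. The tolerance to errors shows that exact screw symmetry is not needed.

### 2.2 Generalizing to Almost Every Initialization: A Planar Loss

Theorem 1 uses one loss for all learning rates, but only an open set of initializations. If the loss may depend on the learning rate, almost no initialization is safe.

Recall that $\mathcal L$ is $\mu$-PL if $\frac12\|\nabla\mathcal L\|^2\ge\mu(\mathcal L-\mathcal L^\star)$ everywhere.

**Theorem 3 (Almost Every Initialization).** *Fix $\beta,\rho>0$ and a constant learning rate $\eta\in(0,2/\beta)$. There is $c>0$, depending only on $\eta\beta$, such that the following hold for SAM.*

1. *There is a $C^\infty$, $\beta$-benign loss on $\mathbb R^2$ such that, for almost every $w_0\in\mathbb R^2$,*
$$\liminf_{t\to\infty}\mathcal L(w_t)/t\ge c\,\eta\beta^2\rho^2 .$$
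2. *For every $0<\mu\le c\beta$, there is a $C^\infty$, $\beta$-benign, $\mu$-PL loss on $\mathbb R^2$ such that, for almost every $w_0$ within distance $c\beta\rho/\mu$ of the minimizer,*
$$\liminf_{t\to\infty}\mathcal L(w_t)-\mathcal L^\star\ge c\,\beta^2\rho^2/\mu .$$

On these losses GD converges from every initialization. By (2), so does USAM whenever its two parameters are below $1/\beta$. The ranking of SAM and USAM found by Dai et al. is thus reversed.

*Proof Sketch.* The loss is a small perturbation of a straight quadratic valley. Normalization forces SAM into a two-cycle across the valley. One ripple, placed at the iterates, tilts the ascent direction. A second ripple, placed at the perturbed points, is a quarter period out of phase with the first. Their first-order effects cancel over two steps. Their product leaves a push along the valley, which overcomes a small slope. See Appendix B. ∎

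**Remark.** Dimension two is necessary. For a benign loss on $\mathbb R$ minimized at $0$, and $w>0$, we have $0\le\mathcal L'(w+\rho)\le\beta(w+\rho)$. The symmetric bound holds for $w<0$. Hence SAM preserves $[-M,M]$ for every $M\ge\eta\beta\rho/\min\{1,2-\eta\beta\}$.

## 3 Price of Drifting on PL Losses

### 3.1 Stable Rules Get Trapped

The trapping that Dai et al. prove for USAM extends to every stable rule.

**Proposition 4.** *Suppose $r(s)\le s/\beta$ for all $s$. Let $\mathcal L$ be $\mu$-PL and $q\beta$-smooth with $q<1$, and let $\eta_t\le1/\beta$. Then*

$$
\sum_t\|w_{t+1}-w_t\|\le\frac{6}{1-q^2}\sqrt{\frac{\mathcal L(w_0)-\mathcal L^\star}{\mu}} .
$$

*Proof.* Let $\Delta_t=\mathcal L(w_t)-\mathcal L^\star$, which we may assume positive. By (2) and the PL inequality,

$$
\sqrt{\Delta_t}-\sqrt{\Delta_{t+1}}\ge\frac{\eta_t(1-q^2)s_t^2}{4\sqrt{\Delta_t}}\ge\frac{(1-q^2)\sqrt{2\mu}}4\,\eta_ts_t .
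$$

Since $\|w_{t+1}-w_t\|\le2\eta_ts_t$, summing proves the claim. ∎

Together with Theorem 1, this answers our question. ***A rule that drifts farther than this bound on some PL loss with smoothness below $\beta$ must diverge on some $\beta$-benign loss.***

### 3.2 SAM Has a Bias That No Learning Rate Removes

On a $\mu$-PL loss, (2) shows that SAM with $\eta\le1/\beta$ satisfies

$$
\mathcal L(w_t)-\mathcal L^\star\le(1-\eta\mu)^t(\mathcal L(w_0)-\mathcal L^\star)+\frac{\beta^2\rho^2}{2\mu}.
$$

The strongly convex bias of Dai et al. is smaller by a factor $\eta\beta$. No such gain is possible under PL.

**Theorem 5 (SAM over PL Losses).** *There are absolute constants $c,C>0$ such that, for all $\beta,\rho>0$ and $0<\mu\le c\beta$, there are a $\beta$-benign, $\mu$-PL loss on $\mathbb R^3$ and a non-empty open set $U$ with the following property. For all $w_0\in U$ and all $\eta_t\in(0,2/\beta]$ with $\sum_t\eta_t=\infty$,*

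$$
\mathcal L(w_0)-\mathcal L^\star\le C\beta\rho^2,\qquad\text{but}\qquad\sup_t\mathcal L(w_t)-\mathcal L^\star\ge c\,\beta^2\rho^2/\mu .
$$

Examples in which SAM stalls cannot give this bound. At a fixed point of SAM, the perturbed point is stationary. Under PL it is then a minimizer, so the loss gap at the fixed point is at most $\beta\rho^2/2$.

### 3.3 USAM Escapes Once $\rho>1/\beta$

**Theorem 6 (USAM over PL Losses).** *Let $\rho\beta>1$. There is $c>0$, depending only on $\rho\beta$, such that for each $0<\mu\le c\beta$ there are a $\beta$-benign, $\mu$-PL loss on $\mathbb R^3$ and an open set $U$ with the following properties. The closure of $U$ contains the minimizer. For all $w_0\in U$ and all $\eta_t\in(0,2/\beta]$, USAM satisfies*

$$
\mathcal L(w_t)-\mathcal L^\star\ge\tfrac15\,e^{c\mu H_t}\,(\mathcal L(w_0)-\mathcal L^\star)>0 .
$$

In particular, USAM with any constant learning rate in this range travels infinitely far from points of arbitrarily small loss gap. The threshold $1/\beta$ for $\rho$ in Theorem 6 of Dai et al. cannot be increased, even as $\eta\to0$. Our Theorems 5 and 6 are proved in Appendix C.

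## 4 Conclusion

On smooth losses without bad stationary points, a radius rule is stable exactly when it is dominated by the un-normalized rule $s/\beta$. The non-vanishing perturbation that lets SAM move along a valley can also make it climb one, at the largest rate that smoothness permits up to a constant.

These are worst-case results. The losses have features tuned to the perturbation radius, the constants are small, and we make no claim about how often such features occur in neural networks. The constant in Theorem 3 depends on $\eta\beta$. We leave open whether one benign loss can make SAM diverge from almost every initialization at all small learning rates simultaneously.

## References

- S. Adly and B. K. Le. Stationarity floors and vanishing perturbations in sharpness-aware minimization. arXiv:2608.06692, 2026.
- M. Andriushchenko and N. Flammarion. Towards understanding sharpness-aware minimization. *ICML*, 2022.
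- P. L. Bartlett, P. M. Long and O. Bousquet. The dynamics of sharpness-aware minimization: Bouncing across ravines and drifting towards wide minima. *JMLR* 24, 2023.
- Y. Dai, K. Ahn and S. Sra. The crucial role of normalization in sharpness-aware minimization. *NeurIPS*, 2023.
- R. Fletcher and M. J. D. Powell. A rapidly convergent descent method for minimization. *The Computer Journal* 6, 1963.
- P. Foret, A. Kleiner, H. Mobahi and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.
- P. D. Khanh, H.-C. Luong, B. S. Mordukhovich and D. B. Tran. Fundamental convergence analysis of sharpness-aware minimization. *NeurIPS*, 2024.
- D. Oikonomou and N. Loizou. Sharpness-aware minimization: General analysis and improved rates. *ICLR*, 2025.
- C. Park, U. Jang, E. K. Ryu and I. Yang. Sharpness-aware minimization can hallucinate minimizers. arXiv preprint, 2025.
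- P. Reimann. Brownian motors: Noisy transport far from equilibrium. *Physics Reports* 361, 2002.
- D. Si and C. Yun. Practical sharpness-aware minimization cannot converge all the way to optima. *NeurIPS*, 2023.
- K. Wen, T. Ma and Z. Li. How does sharpness-aware minimization minimize sharpness? *ICLR*, 2023.

## Appendix A. Omitted Proofs for the Exact Threshold

### A.1 Basic Properties and Notation

Fix $\Lambda>1$ and let $\delta=\frac12(1-1/\Lambda)\in(0,\frac12)$. Constants in this appendix depend only on $\Lambda$. We identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$.

**The valley.** Fix a smooth function $\chi$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Choose an absolute constant $\sigma\in(0,\frac14]$ so small that

$$
V(x,y)=\tfrac\sigma2\,\chi(|x|)\,|x-e^{iy}|^2
$$

satisfies $\|\nabla^2V\|\le\frac12$. This is possible because $V$ has compact support in $x$ and is periodic in $y$. Set $\gamma=\sigma/4$.

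**The hill.** Since $(1-\delta)\Lambda>1$, we can choose $S\ge100$ such that $R=\Lambda S$ satisfies $(1-\delta)(R-7)>S$. There is then a smooth $p:[0,\infty)\to\mathbb R$ with

$$
p'=0\text{ on }[0,4],\qquad p'=-S\text{ on }[R-3,R],\qquad|p''|\le1-\delta,\qquad p(a)=a^2/4\text{ for large }a .
$$

Indeed, $p'$ has enough room to fall to $-S$ on $[4,R-3]$. Afterwards it can join the line $a/2$, because $1-\delta>\frac12$. The last condition fixes the additive constant.

**The model loss.** Define

$$
Q(x,y)=p(|x|)-\tfrac14|x|^2+V(x,y),\qquad F(x,y)=\tfrac14|x|^2+Q(x,y)+\gamma y .
$$

The function $Q$ is smooth, is periodic in $y$, and vanishes for $|x|\ge C_0$, for some constant $C_0\ge R$. It is invariant under $(x,y)\mapsto(e^{ia}x,y+a)$. The Hessian of $p(|x|)$ in $x$ has eigenvalues $p''(|x|)$ and $p'(|x|)/|x|$, and it vanishes on the support of $V$. With $K=(ix,1)$, we therefore have

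$$
\langle K,\nabla Q\rangle=0,\qquad\langle K,\nabla F\rangle=\gamma,\qquad\|\nabla^2F\|\le1-\delta. \tag{3}
$$

**The climbing region.** Let

$$
\mathcal B=\Big\{\big(-(R-m)e^{i\varphi},\ \varphi-\psi-\Lambda\gamma\big):\ \varphi\in\mathbb R,\ m\in[\tfrac12,\tfrac32],\ \psi\in[\tfrac1{10},\tfrac\pi4]\Big\}.
$$

This set has interior points at every height $y$. On $\mathcal B$ we have $\nabla F=(Se^{i\varphi},\gamma)$, whose norm is the constant $s_*=\sqrt{S^2+\gamma^2}$.

### A.2 The Iterates Keep Climbing

**Lemma 7.** *Let $w_0\in\mathcal B$ and $\eta_t\in(0,2]$. Suppose that, whenever $w_t\in\mathcal B$,*

$$
w_{t+1}=w_t-\eta_t\big[\nabla F\big(w_t+\Lambda\nabla F(w_t)\big)+e_t\big],\qquad\|e_t\|\le\sigma/100 .
$$

*Then $w_t\in\mathcal B$ and $y_t\ge y_0-1+\frac{\sigma}{20R}H_t$ for all $t$. If the recursion holds only up to some time, the conclusion holds up to that time.*

*Proof.* Consider one step from the point with parameters $(\varphi,m,\psi)$, and put $\tau=\eta_t\sigma\le\frac12$. The perturbed point is $(me^{i\varphi},\varphi-\psi)$. Near it, $F$ equals $\frac\sigma2|x-e^{iy}|^2+\gamma y$ plus a constant. The gradient there is

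$$
\sigma\Big(e^{i\varphi}(m-\cos\psi+i\sin\psi),\ \tfrac14-m\sin\psi\Big).
$$

Hence, for some $e'\in\mathbb C$ and $e''\in\mathbb R$ of modulus at most $0.01$,

$$
x^+=-e^{i\varphi}D,\qquad D=R-m+\tau z,\qquad z=m-\cos\psi+i\sin\psi+e',
$$

$$
y^+=y-\tau\big(\tfrac14-m\sin\psi+e''\big).
$$

We have $|\operatorname{Re}z|\le0.81$ and $0.08\le\operatorname{Im}z\le0.72$. Thus $\operatorname{Re}D\ge98$ and $|D|\le R+1$, and consequently

$$
0\le|D|-\operatorname{Re}D\le0.01\tau,\qquad\frac{\tau}{20R}\le\arg D\le0.01\tau .
$$

The new parameters are $\varphi^+=\varphi+\arg D$, $m^+=R-|D|$ and $\psi^+=\varphi^+-y^+-\Lambda\gamma$. They satisfy

$$
m^+=(1-\tau)m+\tau(\cos\psi+a_1),\qquad\psi^+=\psi+\tau\big(\tfrac14-m\sin\psi\big)+\tau a_2,
$$

where $|a_1|,|a_2|\le0.02$.

The first expression is a convex combination of points of $[\frac12,\frac32]$. For the second, the map $\psi\mapsto\psi+\tau(\frac14-m\sin\psi)$ is increasing, since $\tau m\le\frac34$. Moreover, $\frac14-m\sin\psi$ is at least $0.1$ at $\psi=\frac1{10}$ and at most $-0.1$ at $\psi=\frac\pi4$. So $\psi^+\in[\frac1{10},\frac\pi4]$, and $w^+\in\mathcal B$.

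Finally, $y_t-y_0=(\varphi_t-\varphi_0)-(\psi_t-\psi_0)\ge\frac{\sigma}{20R}H_t-1$. ∎

### A.3 Proof of Theorem 1, Part 2

Choose a smooth even function $h$ with $h(0)=0$, $0\le h''\le\frac12$, $h''(0)>0$, and $h'=\gamma$ on $[1,\infty)$. Choose a smooth $\nu:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[Y,\infty)$. By taking $Y$ large, we can make $\nu'$ and $\nu''$ uniformly as small as we wish. Define

$$
L(x,y)=\tfrac14|x|^2+\nu(y)Q(x,y)+h(y). \tag{4}
$$

**The loss is benign.** For $y\le1$, its Hessian has norm at most $\frac12$. For $y\ge1$, its Hessian is a convex combination of $\operatorname{diag}(\frac12,\frac12,0)$ and $\nabla^2F$, plus $O(|\nu'|+|\nu''|)$. Fix $Y$ so that $\|\nabla^2L\|\le1-\delta/2$ and $|\nu'Q|\le\gamma/2$ everywhere. By (3),

$$
|\langle K,\nabla L\rangle|=|h'+\nu'Q|\ge|h'|/2. \tag{5}
$$

A stationary point must therefore have $y=0$, where $\nabla L=(x/2,0)$. So the origin is the only one. Since $Q$ is bounded, $L$ tends to infinity at infinity.

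**The iterates diverge.** Put $\ell=s/(\beta s_*)$ and $\mathcal L(w)=\beta\ell^2L(w/\ell)$. This loss is $\beta$-benign. In the coordinates $w/\ell$, the method (1) runs on $L$ with learning rates $\beta\eta_t\le2$.

For $y\ge Y$, the difference $L-F$ is constant. At points of $\mathcal B$ in this region, the original gradient norm is exactly $\beta\ell s_*=s$. The rescaled radius is then $r(s)/\ell=\Lambda s_*$, so the perturbed point is $w+\Lambda\nabla F(w)$. This point also has height at least $Y$.

Start in the interior of $\mathcal B$ with $Y+2<y_0<Y+3$. By induction, Lemma 7 applies at every step with $e_t=0$ and keeps $y_t>Y+1$. On $\mathcal B\cap\{y\ge Y\}$, the function $L-\gamma y$ varies by at most $S$. Therefore

$$
\mathcal L(w_t)-\mathcal L(w_0)\ge\beta\ell^2\Big(\frac{\gamma\sigma}{20R}\,\beta H_t-\gamma-S\Big).
$$

Substituting $\ell=s/(\beta s_*)$ completes the proof. ∎

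### A.4 Proof of Corollary 2

Take $s=\beta\rho/2$, so that $\Lambda=2$ and all constants are absolute. In the rescaled coordinates, suppose both gradient errors have norm at most $\sigma/500$.

The first error changes the unit ascent direction by at most $2\sigma/(500s_*)$. Since the radius is $2s_*$, it moves the perturbed point by at most $4\sigma/500$. As $L$ is $1$-smooth, the total error in the descent direction is at most $\sigma/100$. Lemma 7 applies as before. ∎

## Appendix B. Omitted Proof for the Planar Loss

### B.1 Basic Properties and Notation

We take $\mathcal L(w)=\frac\beta4\rho^2L(w/\rho)$. In the coordinates $w/\rho$, SAM runs on $L$ with radius $1$ and learning rate $\theta=\eta\beta/4\in(0,\frac12)$. In this appendix, constants depend only on $\theta$, and $\varepsilon>0$ is sufficiently small in terms of $\theta$.

Let $x_*=\theta/(2-\theta)<\frac13$. Choose odd $C^\infty$ functions $A,B:\mathbb R\to[-1,1]$ whose supports are compact, disjoint, and do not contain $0$. We require $B=1$ near $x_*$ and $A=1$ near $1+x_*$. For $(x,y)\in\mathbb R^2$, define

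$$
L(x,y)=\frac{x^2}2-\varepsilon x_*B(x)\cos y+\varepsilon^2A(x)\sin y-\frac{\varepsilon^3}4A(x)^2\sin2y+h(y).
$$

For the two parts of Theorem 3 we use, respectively,

$$
h(y)=\tfrac{\varepsilon^3}4\big(\sqrt{1+y^2}-1\big)\qquad\text{and}\qquad h(y)=\tfrac b2y^2,\quad b=16\mu/\beta\le\varepsilon^4 .
$$

Because $A$ and $B$ vanish near zero, the following hold uniformly on $\mathbb R^2$:

$$
\begin{gathered}
L=h+\tfrac{x^2}2(1+O(\varepsilon)),\qquad\partial_xL=x(1+O(\varepsilon)),\\
\partial_yL=h'+O(\varepsilon|x|),\qquad\nabla^2L=\operatorname{diag}(1,0)+O(\varepsilon).
\end{gathered}\tag{6}
$$

So $L$ is $2$-benign with minimum value $0$, and $\mathcal L$ is $\beta$-benign. In Part 2, (6) gives $x^2\le2\|\nabla L\|^2$ and $b^2y^2\le2\|\nabla L\|^2$. Hence $L\le2\|\nabla L\|^2/b$. Thus $L$ is $(b/4)$-PL, and $\mathcal L$ is $\mu$-PL.

The region $\Omega=\{|h'(y)|\le\varepsilon\}$ is invariant. In Part 1 it is the whole plane. In Part 2 we have $y^+=(1-\theta b)y+\theta E$ with $|E|\le b+\varepsilon/3+2\varepsilon^2\le\varepsilon$, which preserves $|by|\le\varepsilon$. In the original coordinates, this strip contains the ball of radius $\varepsilon\beta\rho/(16\mu)$ about the minimizer.

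### B.2 Initial Phase: $x_t$ Approaches the Two-Cycle

**Lemma 8.** *For almost every $w_0\in\Omega$ and all sufficiently large $t$, the signs of $x_t$ alternate and $|x_t|=x_*+O(\varepsilon)$.*

*Proof.* Let $u=(u_1,u_2)=\nabla L/\|\nabla L\|$ and $a=|x|>0$. By (6), $u_1$ has the sign of $x$, and

$$
x^+=(1-\theta')x-\theta'u_1,\qquad\theta'=\theta+O(\varepsilon).
$$

Let $\bar\theta=\theta+O(\varepsilon)$ be a uniform upper bound on $\theta'$. Then $a^+\le\max\{(1-\theta/2)a,\bar\theta\}$. So $a$ enters $[0,\bar\theta]$ in finite time and stays there. For positive $a$ in this interval there are two cases.

- If $a<\sqrt\varepsilon$, then $\|\nabla L\|\le2\sqrt\varepsilon$ and $|u_1|\ge a/(3\sqrt\varepsilon)$. Hence $a^+\ge2a$.
- If $\sqrt\varepsilon\le a\le\bar\theta$, then $|u_2/u_1|=O(\sqrt\varepsilon)$ and $|u_1|=1-O(\varepsilon)$. The sign of $x$ flips, and
$$a^+=\theta-(1-\theta)a+O(\varepsilon)\ge\theta^2-O(\varepsilon)>\sqrt\varepsilon .$$

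Unless the orbit hits $x=0$, it is eventually in the second case forever. There $|a^+-x_*|\le(1-\theta)|a-x_*|+O(\varepsilon)$, which gives the claimed estimate.

It remains to show that hitting $x=0$ is exceptional. By the two cases, all iterates before a first hit have $a>\bar\theta$. At such points $u_2=O(\varepsilon)$, so

$$
Du=\frac{(I-uu^\top)\nabla^2L}{\|\nabla L\|}=O(\varepsilon).
$$

The SAM map thus has Jacobian $\operatorname{diag}(1-\theta,1)+O(\varepsilon)$ there and is a local diffeomorphism. The exceptional initializations lie in countably many preimages of a line under local diffeomorphisms. They form a null set. ∎

### B.3 Final Phase: $y_t$ Drifts Uphill

Consider a late step of an orbit from Lemma 8, and let $\zeta=\operatorname{sign}x$. At the iterate, $B=\zeta$ and $A=0$. Hence

$$
\tilde y-y=u_2=\zeta\varepsilon\sin y+h'(y)/x_*+O(\varepsilon^2).
$$

At the perturbed point, $\tilde x=\zeta(1+x_*)+O(\varepsilon)$, so $A=\zeta$ and $B=0$. Using $\sin^2y+\frac12\cos2y=\frac12$, we obtain

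$$
\begin{aligned}
\partial_yL(\tilde w)&=\zeta\varepsilon^2\cos\tilde y-\tfrac{\varepsilon^3}2\cos2\tilde y+h'(\tilde y)\\
&=\zeta\varepsilon^2\Big[\cos y-\frac{h'(y)\sin y}{x_*}\Big]-\frac{\varepsilon^3}2+h'(\tilde y)+O(\varepsilon^4).
\end{aligned}
$$

In one step, $\zeta$ changes sign, while $y$ and the bracket change by $O(\varepsilon^2+|h'(y)|)$. Adding two consecutive steps gives

$$
y_{t+2}-y_t=\theta\big[\varepsilon^3-h'(\tilde y_t)-h'(\tilde y_{t+1})\big]+O\big(\varepsilon^4+\varepsilon^2|h'(y_t)|\big). \tag{7}
$$

**Proof of Theorem 3, Part 1.** Here $|h'|\le\varepsilon^3/4$, so (7) gives $y_{t+2}-y_t\ge\theta\varepsilon^3/4$ for all large $t$. Since $L\ge h$, we get $\liminf L(w_t)/t\ge\theta\varepsilon^6/32$. Rescaling proves the claim.

**Proof of Theorem 3, Part 2.** Put $v_t=by_t$. Since $b\le\varepsilon^4$, (7) becomes

$$
v_{t+2}-v_t=\theta b\big[\varepsilon^3-2v_t+O(\varepsilon^4+\varepsilon^2|v_t|)\big].
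$$

This increment is at least $\theta b\varepsilon^3/4$ whenever $v_t\le\varepsilon^3/3$. Its magnitude is always $O(b\varepsilon)=O(\varepsilon^5)$. Hence $\liminf v_t\ge\varepsilon^3/4$. Since $L\ge v_t^2/(2b)$, we get $\liminf L(w_t)\ge\varepsilon^6/(32b)$. Rescaling proves the claim. ∎

## Appendix C. Omitted Proofs for PL Losses

We return to the notation of Appendix A.

### C.1 Proof of Theorem 5

Take $\Lambda=2$, so that all constants are absolute. For small $b>0$, replace $h$ in (4) by

$$
h_b(y)=h(y)+\tfrac b2\,z^2,\qquad z=\max\{|y|-1/b,\,0\},
$$

and call the result $L_b$. For $b\le\delta/2$ it is $1$-smooth. Inequality (5) holds with $h_b$ in place of $h$. So $L_b$ is $1$-benign with minimum value $0$.

**The PL inequality.** For $|y|\le1$, we have $L_b=|x|^2/4+h(y)\le C\|\nabla L_b\|^2$, because $h$ is convex and $h''(0)>0$. For $|y|\ge1$, we have $|h_b'|=\gamma+bz$, and so

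$$
1+h_b\le1+\gamma/b+\gamma z+bz^2/2\le C\,|h_b'|^2/b .
$$

If $|x|\le C_0$, then $K$ is bounded, and (5) gives $\|\nabla L_b\|\ge c|h_b'|$, while $L_b\le C+h_b$. If $|x|>C_0$, then $\nabla L_b=(x/2,h_b')$ and $L_b=|x|^2/4+h_b$.

In all cases $L_b\le C\|\nabla L_b\|^2/b$. Hence $L_b$ is $c_0b$-PL for an absolute constant $c_0>0$. Choose $b=\mu/(c_0\beta)$ and rescale as in Appendix A.3 with $s=\beta\rho/2$. Then $\ell=\rho/(2s_*)$, and the rescaled loss is $\mu$-PL.

**The trajectory.** Use the initializations of Appendix A.3, at which $L_b\le C$. The perturbed point lies $2\gamma<1$ above the iterate. So the iterates agree with those for $L$ until the first time that $y_t\ge1/b-1$. By Lemma 7, this time is finite. At that time $L_b(w_t)\ge\gamma/b-C\ge\gamma/(2b)$, provided $b$ is small. Multiplying by $\beta\ell^2$ gives both claims. ∎

### C.2 Proof of Theorem 6

After dividing the loss by $\beta$, we may assume $\beta=1$ and $\rho=\Lambda>1$. Constants depend only on $\Lambda$. Since USAM is scale-equivariant, we let the whole construction grow slowly with height.

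For small $\varepsilon>0$ and $y>0$, put

$$
\lambda=\varepsilon y,\qquad Z(x,y)=(\xi,\vartheta)=\big(x/\lambda,\ \varepsilon^{-1}\log y\big).
$$

Define

$$
L(x,y)=\tfrac14|x|^2+\tfrac{\gamma\varepsilon}2y^2+\lambda^2Q(Z),
$$

omitting the last term when $y\le0$. That term is supported in the cone $\mathcal C=\{|x|\le C_0\varepsilon y\}$. So $L$ is $C^\infty$ away from the origin.

**Smoothness.** For $y>0$, direct differentiation gives

$$
\nabla_xL=\lambda\nabla_\xi F(Z),\qquad\partial_yL=\lambda\big[\partial_\vartheta F(Z)+\varepsilon(2Q-\langle\xi,\nabla_\xi Q\rangle)\big].
$$

Differentiating once more, and using the compact support of $Q$ in $\xi$, we find uniformly that

$$
\nabla L=\lambda\big(\nabla F(Z)+O(\varepsilon)\big),\qquad\nabla^2L=\nabla^2F(Z)+O(\varepsilon). \tag{8}
$$

Outside $\mathcal C$ the Hessian is $\operatorname{diag}(\frac12,\frac12,\gamma\varepsilon)$. By (3), $\|\nabla^2L\|\le1$ away from the origin when $\varepsilon$ is small. Also $L(w)=O(\|w\|^2)$ and $\nabla L(w)=O(\|w\|)$. So $L$ is $1$-smooth on all of $\mathbb R^3$.

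**The PL inequality.** Since $\lambda^2Q=O(\varepsilon^2y^2)$, for small $\varepsilon$ we have

$$
L\ge\tfrac14|x|^2+\tfrac{\gamma\varepsilon}4y^2\ \text{ everywhere},\qquad L\le\gamma\varepsilon y^2=\gamma\lambda^2/\varepsilon\ \text{ on }\mathcal C. \tag{9}
$$

Outside $\mathcal C$, the loss is a quadratic and satisfies the PL inequality with constant $\gamma\varepsilon$. On $\mathcal C\setminus\{0\}$, we have $|\xi|\le C_0$, so (3) gives $\|\nabla F(Z)\|\ge\gamma/\sqrt{1+C_0^2}$. Then $\|\nabla L\|\ge c\lambda$ by (8).

With (9), this shows that $L$ is $c_0\varepsilon$-PL for some constant $c_0>0$, and hence $1$-benign. Choose $\varepsilon=\mu/c_0$.

**The trajectory.** A displacement $\lambda v$, with $v=(v_x,v_y)$, multiplies $\lambda$ by $1+\varepsilon v_y$. It sends $Z$ to

$$
\Big(\frac{\xi+v_x}{1+\varepsilon v_y},\ \vartheta+\frac{\log(1+\varepsilon v_y)}\varepsilon\Big)=Z+v+O(\varepsilon\|v\|),
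$$

provided $\xi$ and $v$ are bounded.

Suppose $Z_t=Z(w_t)\in\mathcal B$. Apply this formula and (8) to the ascent step. The perturbed point has coordinates $Z_t+\Lambda\nabla F(Z_t)+O(\varepsilon)$ and scale $\lambda_t(1+O(\varepsilon))$. Applying them again to the descent step gives

$$
Z_{t+1}=Z_t-\eta_t\big[\nabla F\big(Z_t+\Lambda\nabla F(Z_t)\big)+O(\varepsilon)\big].
$$

For small $\varepsilon$, Lemma 7 therefore applies to the sequence $Z_t$.

Let $U=Z^{-1}(\operatorname{int}\mathcal B)$. This set is open, lies in $\mathcal C$, and contains points with arbitrarily small $y>0$. Its closure thus contains the origin. For $w_0\in U$, Lemma 7 gives

$$
y_t\ge y_0\exp\Big(-\varepsilon+\frac{\varepsilon\sigma}{20R}H_t\Big).
$$

By (9), for small $\varepsilon$,

$$
L(w_t)\ge\tfrac14(y_t/y_0)^2L(w_0)\ge\tfrac15\exp\Big(\frac{\varepsilon\sigma}{10R}H_t\Big)L(w_0).
$$

Substituting $\varepsilon=\mu/c_0$ completes the proof. ∎
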